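\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}

\title{Truthfully Allocating Bi-Valued Chores: A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of indivisible chores to strategic agents with
additive \emph{bi-valued} costs, where each chore costs each agent either $p$
or $q$ for fixed $p>q>0$. Li, Tao, Wang, Wu, Yang, and Zhou proved that this
setting admits a randomized mechanism that is ex-ante truthful, ex-ante Pareto
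optimal, ex-ante envy-free, and ex-post envy-free up to one item. Their proof
rests on a theorem of Bu and Tao for goods, which in turn rests on the
truthfulness of maximum Nash welfare for binary valuations.

We give a short direct proof for any number of agents and chores. All four
guarantees follow from one exchange property of a least-squares allocation, and
truthfulness is obtained by counting a single set of chores in two ways. The
only outside result in the proof is the Birkhoff--von Neumann theorem. We also
reprove in a few lines the result of Li et al.\ that smooth truthful mechanisms
for divisible chores and two agents have efficiency ratio $0$. This argument
needs only three or more chores and continuity in each agent's normalized cost
vector, including at vectors with zero entries.
\end{abstract}

\section{Introduction}

A rule for dividing chores should be fair and efficient, and it should give
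agents no reason to lie about their costs. For indivisible chores,
deterministic rules cannot do all this in general: with two additive agents and
at least five chores, no truthful mechanism is \emph{envy-free up to one item
(EF1)}~\cite{LTW}. Much more is possible if the mechanism may randomize and
preferences are \emph{bi-valued}, meaning that every item has one of two
positive values. One can then obtain truthfulness, \emph{Pareto optimality
(PO)}, and \emph{envy-freeness (EF)} in expectation, together with EF1 in every
outcome. This was shown first for goods and then for chores.

\paragraph{Bi-Valued Goods.}
The mechanism of Bu and Tao~\cite{BT} computes a fractional maximum Nash
welfare allocation of the highly valued items, truncates the large bundles, and
shares the leftovers in proportion to the room that agents have left. The main
difficulty is truthfulness, because an agent who hides an item that she likes
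may get it back as a leftover. Their analysis compares intermediate reports,
restores items by an iterative procedure that maintains maximum Nash welfare,
and invokes the truthfulness of that rule for binary valuations
(see~\cite{CLPP,AY}).

\paragraph{Bi-Valued Chores.}
Li, Tao, Wang, Wu, Yang, and Zhou~\cite[Theorem~5.1]{LTW} run the goods
mechanism with the two values interchanged. From~\cite[Theorem~6.1]{BT} they
import truthfulness, EF, and the fact that the output is an outcome of the
probabilistic serial rule. They then construct a market equilibrium to prove
PO, and strengthen an implementation theorem of Aziz~\cite{Azi} to prove EF1.

\medskip
We know of no other proof of the theorem for chores, and checking this one
means working through the whole chain of results for goods. This suggests the
following question.
\begin{quote}
\em Can the four guarantees for bi-valued chores be proved briefly and from
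first principles?
\end{quote}

\subsection{Our Contributions}

Our main contribution is such a proof (Theorem~\ref{thm:main}). We keep the
design of~\cite{BT}, including its proportional sharing of leftovers, but
replace Nash welfare and truncation by a single least-squares problem. The only
consequence of optimality that we need concerns moving a small amount of one
chore (Lemma~\ref{lem:exchange}).

The new ingredient is the proof of truthfulness. Given an arbitrary misreport
by agent $i$, we write down a set $T$ of agents containing $i$ and a set $G$ of
chores. Counting $G$ in the two allocations shows that $i$ receives at least
$|G|/|T|$ units of her low-cost chores when she is honest, and at most
$|G|/|T|$ when she lies. This count replaces both the incentive analysis
of~\cite{BT} and the theorem on binary valuations beneath it. It uses no
intermediate reports, flows, or induction, and it holds under any tie-breaking.

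The other arguments adapt known ideas, which become short once they are run
directly from Lemma~\ref{lem:exchange}. The two weights that certify PO play
the role of the two prices in~\cite{BT,LTW}. The rounding by unit time slots is
due to Aziz~\cite{Azi} (see also~\cite{AFSV}), and we follow~\cite{LTW} in
putting dummy items first.

Among the results of~\cite{LTW}, we regard Theorem~5.1 as the main one, since
it has the most involved proof. We also treat their Theorem~4.7, which says
that smooth truthful mechanisms for divisible chores and two agents have
efficiency ratio $0$. Its original proof combines symmetrization, the
characterization of~\cite{FWVP}, and a family of instances from~\cite{HSTZ}. We
show that continuity on the closed simplex of cost vectors already forces this
conclusion for three or more chores (Theorem~\ref{thm:ratio}). We do not
revisit the transformations between goods and chores in~\cite{LTW} or the
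two-agent characterizations derived from them.

\subsection{Other Related Work}

\paragraph{Dichotomous Preferences.}
The first step of our mechanism is a multi-unit form of the egalitarian rule of
Bogomolnaia and Moulin~\cite{BM}; see also~\cite{KS}. For unit demands, Aziz
and Brown~\cite{AB} relate this rule to truncated maximum Nash welfare. The
classical incentive proofs proceed by induction over bottleneck sets of agents,
and the threshold sets in our count are in the same spirit. Describing
egalitarian solutions by a quadratic objective goes back to
Fujishige~\cite{Fuj}. Recently, Kawase et al.~\cite{KSSY} proved that a
quadratic-programming mechanism is truthful in a different model, with $\ell_1$
preferences, by following the optimum along a path of reports.

\paragraph{Fair Allocation of Chores.}
Without incentive constraints, bi-valued chores admit allocations that are EF1
and PO~\cite{EPS,GMQ}. Randomized truthful mechanisms are also known for
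restricted additive costs~\cite{SC} and, with approximate maximin share
guarantees, for general additive costs~\cite{LTWZ}.

\section{Preliminaries}

There is a set $N=[n]$ of agents and a set $O=\{o_1,\dots,o_m\}$ of $m\ge1$
chores. Agent $i$ has a cost $c_i(o)\ge0$ for chore $o$, and costs are
additive. We call $\bfc=(c_1,\dots,c_n)$ a \emph{profile}.

\subsection{Indivisible Items}

An \emph{integral allocation} $A=(A_1,\dots,A_n)$ splits $O$ into $n$ disjoint,
possibly empty, sets. We write $c_i(S)=\sum_{o\in S}c_i(o)$ and
$S-o=S\setminus\{o\}$.

\begin{definition}[EF1]
We call $A$ \emph{EF1} if, whenever $i,j\in N$ and $A_i\ne\emptyset$, some
$o\in A_i$ satisfies $c_i(A_i-o)\le c_i(A_j)$.
\end{definition}

\subsection{Homogeneous Divisible Items}

A \emph{bundle} is a vector $y\in[0,1]^O$. We write $y(S)=\sum_{o\in S}y(o)$
and $c_i(y)=\sum_{o}c_i(o)y(o)$, and call $|y|=y(O)$ the \emph{size} of $y$. A
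\emph{fractional allocation} is a tuple of bundles $\bfx=(x_1,\dots,x_n)$ with
$\sum_i x_i(o)=1$ for each chore $o$. Agent $j$ \emph{holds} $o$ if $x_j(o)>0$.

\begin{definition}[EF and PO]
We call $\bfx$ \emph{EF} if $c_i(x_i)\le c_i(x_j)$ for all $i,j\in N$. We call
it \emph{PO} if no fractional allocation lowers the cost of one agent without
raising that of another.
\end{definition}

\subsection{Mechanisms}

A \emph{mechanism} $\calM$ maps each reported profile to an allocation, in
which agent $i$ gets $\calM_i(\bfc)$.

\begin{definition}[Truthfulness]
We call $\calM$ \emph{truthful} if
$c_i(\calM_i(\bfc))\le c_i(\calM_i(c_i',c_{-i}))$ for every agent $i$ and all
profiles $\bfc$ and $(c_i',c_{-i})$ in its domain.
\end{definition}

A randomized mechanism returns a random integral allocation $A$. It has a
property \emph{ex-ante} if the marginals $x_i(o)=\Pr[o\in A_i]$ have it, and
\emph{ex-post} if every outcome of positive probability has it. We pass from
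marginals to lotteries by the following classical fact.

\begin{theorem}[Birkhoff--von Neumann~\cite{Bir}]\label{thm:bvn}
Let $B$ be a non-negative square matrix whose rows and columns each sum to $1$.
There is a random bijection from rows to columns that matches each row $s$ to
each column $o$ with probability $B(s,o)$.
\end{theorem}

\section{Homogeneous Divisible Items with Two Agents}

This short section is independent of the main proof. Let $n=2$ and, as
in~\cite{LTW}, let each cost function range over the simplex
$\Delta=\{c\in[0,1]^O:c(O)=1\}$. The \emph{efficiency ratio} of $\calM$ is the
infimum of
\[
  \frac{\sum_{o\in O}\min\{c_1(o),c_2(o)\}}
       {c_1(\calM_1(\bfc))+c_2(\calM_2(\bfc))}
\]
over all profiles, where $0/0$ is read as $1$. A mechanism is \emph{smooth}
in~\cite{LTW} if it is twice continuously differentiable in each agent's cost
vector. Their Theorem~4.7, in which the number of chores may be arbitrarily
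large, is therefore implied by the next statement.

\begin{theorem}\label{thm:ratio}
For two agents and $m\ge3$ divisible chores, every mechanism that is continuous
on $\Delta$ in each agent's cost vector has efficiency ratio $0$.
\end{theorem}

\begin{proof}
Let $e_k\in\Delta$ put all its cost on $o_k$. At the profile $(e_1,e_2)$, some
agent holds $o_3$; by symmetry, suppose that agent $1$ does. By continuity, she
still holds $o_3$ at the profile $((1-\varepsilon)e_1+\varepsilon e_3,\,e_2)$
for a small $\varepsilon>0$. There the denominator is positive. The numerator
is $0$, because the two cost vectors have disjoint supports.
\end{proof}

The proof does not use truthfulness. It does use continuity at the boundary of
$\Delta$, and it says nothing about discontinuous mechanisms.

\section{Indivisible Items with Bi-Valued Preferences}

From now on, $n$ and $m$ are arbitrary. We prove the following theorem, which
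is~\cite[Theorem~5.1]{LTW}.

\begin{theorem}\label{thm:main}
Let $p>q>0$. For indivisible chores and additive costs with
$c_i(o)\in\{p,q\}$ for all $i\in N$ and $o\in O$, there is a randomized
mechanism that is ex-ante truthful, ex-ante PO, ex-ante EF, and ex-post EF1.
\end{theorem}

Let $L=m/n$, and let $E_i=\{o\in O:c_i(o)=q\}$. The chores in $E_i$ are
\emph{easy} for agent $i$, and those in $O\setminus E_i$ are \emph{hard} for
her. We define a fractional mechanism $\calM$ in two steps.

\begin{enumerate}
\item \emph{Assign easy chores.} Consider all tuples of bundles
$\bfz=(z_1,\dots,z_n)$ such that each $z_i$ is supported on $E_i$ and has size
at most $L$, and $\sum_i z_i(o)\le1$ for each chore $o$. Call $d_i=L-|z_i|$ the
\emph{deficit} of agent $i$. From this nonempty compact set, choose any $\bfz$
that minimizes $\sum_i d_i^2$.

\item \emph{Share the leftovers in proportion to the deficits.} The leftovers
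$r(o)=1-\sum_i z_i(o)$ have total size $D=\sum_i d_i$. Let $\rho=r/D$ if $D>0$,
and $\rho=0$ otherwise. Output
\[
  x_i=z_i+d_i\,\rho \qquad (i\in N).
\]
\end{enumerate}

The output $\bfx$ is a fractional allocation in which every bundle has size
$L$. The optimality of $\bfz$ is used only in the following lemma.

\begin{lemma}\label{lem:exchange}
Suppose that $d_i>0$ and $o\in E_i$. Then $\rho(o)=0$, and every agent $j$ who
holds $o$ in $\bfx$ has $o\in E_j$ and $d_j\ge d_i$.
\end{lemma}

\begin{proof}
If $r(o)>0$, adding a little of $o$ to $z_i$ would lower the objective. Hence
$\rho(o)=0$, so a holder $j$ has $z_j(o)>0$ and thus $o\in E_j$. If $d_j<d_i$,
moving a small amount $\varepsilon>0$ of $o$ from $z_j$ to $z_i$ would change
the objective by $2\varepsilon(d_j-d_i+\varepsilon)<0$.
\end{proof}

We derive two lemmas from it, in Sections~\ref{sec:ante} and~\ref{sec:post}
respectively.

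\begin{lemma}\label{lem:ante}
On profiles with costs in $\{p,q\}$, the mechanism $\calM$ is truthful, EF,
and PO.
\end{lemma}

\begin{lemma}\label{lem:post}
For every output $\bfx$ of $\calM$, there is a random integral allocation $A$
that is always EF1 and has $\Pr[o\in A_i]=x_i(o)$ for all $i\in N$ and
$o\in O$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $\bfx=\calM(\bfc)$ and return the lottery of Lemma~\ref{lem:post}. It
is ex-post EF1, and Lemma~\ref{lem:ante} gives the three ex-ante guarantees.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ante}}\label{sec:ante}

A bundle $y$ of size $L$ costs agent $i$ exactly $pL-(p-q)\,y(E_i)$. So among
such bundles she prefers those with larger $y(E_i)$. Moreover,
\[
  x_i(E_i)=L-d_i,
\]
because either $d_i=0$ or, by Lemma~\ref{lem:exchange}, $\rho(E_i)=0$. An agent
with $d_i=0$ thus has a best possible bundle of size $L$. For truthfulness and
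EF, it therefore suffices to consider an agent $i$ with $d_i>0$.

\paragraph{Truthfulness.}
Let $\bfz',d',\rho',\bfx'$ be computed after agent $i$ changes her report
arbitrarily. The sets $E_j$ continue to refer to the original profile. We must
show that $x_i'(E_i)\le L-d_i$. Define
\[
  F=\bigcup_{j:\,d_j\ge d_i}E_j,\qquad
  F'=\bigcup_{j:\,d_j'>d_i'}E_j,\qquad
  T=\{j\in N: d_j\ge d_i \text{ and } d_j'\le d_i'\}.
\]
Note that $i\in T$ and $E_i\subseteq F$. We count the chores of
$G=F\setminus F'$ in both allocations.

\emph{The count in $\bfx$.} Suppose that $j$ holds $o\in G$. Since $o\in F$,
Lemma~\ref{lem:exchange} gives $\rho(o)=0$, $d_j\ge d_i$, and $o\in E_j$. Since
$o\notin F'$, the last of these forces $d_j'\le d_i'$, so $j\in T$. Hence
\begin{equation}\label{eq:upper}
  |G|=\sum_{j\in T}z_j(G)\le\sum_{j\in T}(L-d_j)\le|T|\,(L-d_i).
\end{equation}

\emph{The count in $\bfx'$.} The agents in the union defining $F'$ are
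different from $i$, so their reports are unchanged, and their new deficits
exceed $d_i'\ge0$. By Lemma~\ref{lem:exchange} for the new profile, every
holder of a chore in $F'$ also has a new deficit above $d_i'$. Thus
$x_j'(G)=x_j'(F)$ for all $j\in T$. For $j\in T\setminus\{i\}$, the bundle
$z_j'$ is supported on $E_j\subseteq F$, and so
\[
  x_j'(O\setminus F)=d_j'\,\rho'(O\setminus F)
  \le d_i'\,\rho'(O\setminus F)\le x_i'(O\setminus F).
\]
All bundles have size $L$, so $x_j'(F)\ge x_i'(F)\ge x_i'(E_i)$ for every
$j\in T$. Hence
\begin{equation}\label{eq:lower}
  |G|\ge\sum_{j\in T}x_j'(G)=\sum_{j\in T}x_j'(F)\ge|T|\,x_i'(E_i).
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower} gives $x_i'(E_i)\le L-d_i$.

\paragraph{EF.}
Let $j\in N$. Either $x_j(E_i)=0$, or Lemma~\ref{lem:exchange} gives
$x_j(E_i)=z_j(E_i)\le L-d_j\le L-d_i$. In both cases $i$ does not envy $j$.

\paragraph{PO.}
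Give agent $j$ the weight $w_j=q$ if $d_j>0$, and $w_j=p$ if $d_j=0$. We check
that every holder of a chore $o$ minimizes $w_jc_j(o)$ over $j\in N$.

If $o$ is easy for some agent with positive deficit, then by
Lemma~\ref{lem:exchange} every holder has $w_jc_j(o)=q^2$, the least possible
value. Otherwise, $w_jc_j(o)=pq$ for all agents with positive deficit, and
$w_jc_j(o)\ge pq$ for all agents with zero deficit. The latter hold only easy
chores, so every holder has $w_jc_j(o)=pq$.

Thus $\bfx$ minimizes $\sum_j w_jc_j(x_j)$ over all fractional allocations,
whatever their bundle sizes. The weights are positive, so $\bfx$ is PO. \qed

\subsection{Proof of Lemma~\ref{lem:post}}\label{sec:post}

Let $K=\lceil L\rceil$, and add $nK-m$ dummy items of cost $0$. Each agent $j$
works at unit speed during the time interval $[0,K]$. She first processes a
$1/n$ fraction of every dummy, then $z_j$, and then $d_j\rho$, in any order
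within each part. She finishes the dummies at time $K-L<1$, and finishes $z_j$
at time $K-d_j$.

For $j\in N$ and $k\in[K]$, let $B((j,k),o)$ be the amount of item $o$ that $j$
processes during $[k-1,k]$. Every row and column of the $nK\times nK$ matrix
$B$ sums to $1$. Draw a bijection as in Theorem~\ref{thm:bvn}, and let $a_j^k$
be the item matched to $(j,k)$. Then $j$ processes a positive amount of $a_j^k$
during $[k-1,k]$; in particular, $a_j^k$ can be a dummy only if $k=1$. Let
$A_j=\{a_j^1,\dots,a_j^K\}\cap O$. For each $o\in O$ we have
$\Pr[o\in A_j]=\sum_k B((j,k),o)=x_j(o)$.

We claim that
\begin{equation}\label{eq:shift}
  c_i(a_i^k)\le c_i(a_j^{k+1})
  \qquad\text{for all } i,j\in N \text{ and } 1\le k<K.
\end{equation}
Since $a_j^{k+1}$ is not a dummy, a violation means that $a_i^k$ is hard for
$i$ and $a_j^{k+1}\in E_i$. Agent $i$ processes hard chores only after time
$K-d_i$, so $K-d_i<k$, and in particular $d_i>0$. Lemma~\ref{lem:exchange} now
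gives $\rho(a_j^{k+1})=0$ and $d_j\ge d_i$. So $j$ processes $a_j^{k+1}$ only
as part of $z_j$, which she finishes at time $K-d_j<k$. This is a
contradiction, as she processes that item during $[k,k+1]$.

If $A_i\ne\emptyset$, then $a_i^K\in A_i$, and summing \eqref{eq:shift} over
$k$ gives $c_i(A_i-a_i^K)\le c_i(A_j)$. Hence $A$ is EF1. \qed

\subsection{Remarks}

The proof of Theorem~\ref{thm:main} is complete, and it does not depend on the
following comments.

\paragraph{The Role of the Leftovers.}
The second step cannot be replaced by an arbitrary completion to size $L$. Take
$n=2$, $m=6$, $E_1=\{o_1,\dots,o_4\}$, and $E_2=\{o_2,o_3,o_4\}$. Under honest
reports, each agent gets $2$ units of easy chores. If agent $1$ reports $o_1$
as hard, the first step gives each agent $3/2$ units and leaves $o_1$ over.
Handing all of $o_1$ to agent $1$ would raise her total to $5/2$. Proportional
sharing gives her exactly $2$.

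\paragraph{Running Time.}
Like the lottery of~\cite{LTW}, ours can be computed in polynomial time. The
first step is a convex quadratic program with rational data, which can be
solved exactly in polynomial time~\cite{KTK}. The decomposition in
Theorem~\ref{thm:bvn} takes polynomially many perfect matching computations.

\begin{thebibliography}{FWVP23}

\bibitem[AB20]{AB}
Haris Aziz and Ethan Brown.
Random assignment under bi-valued utilities: Analyzing Hylland-Zeckhauser,
Nash-bargaining, and other rules. arXiv:2006.15747, 2020.

\bibitem[AFSV23]{AFSV}
Haris Aziz, Rupert Freeman, Nisarg Shah, and Rohit Vaish.
Best of both worlds: Ex ante and ex post fairness in resource allocation.
\emph{Operations Research}, 2023.

\bibitem[AY14]{AY}
Haris Aziz and Chun Ye.
Cake cutting algorithms for piecewise constant and piecewise uniform
valuations. In \emph{WINE}, pages 1--14, 2014.

\bibitem[Azi20]{Azi}
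Haris Aziz.
Simultaneously achieving ex-ante and ex-post fairness.
In \emph{WINE}, pages 341--355, 2020.

\bibitem[Bir46]{Bir}
Garrett Birkhoff.
Tres observaciones sobre el \'algebra lineal.
\emph{Univ. Nac. Tucum\'an Rev. Ser. A}, 5:147--151, 1946.

\bibitem[BM04]{BM}
Anna Bogomolnaia and Herv\'e Moulin.
Random matching under dichotomous preferences.
\emph{Econometrica}, 72(1):257--279, 2004.

\bibitem[BT24]{BT}
Xiaolin Bu and Biaoshuai Tao.
Truthful and almost envy-free mechanism of allocating indivisible goods: the
power of randomness. arXiv:2407.13634, 2024. Conference version in
\emph{FOCS}, 2025.

\bibitem[CLPP13]{CLPP}
Yiling Chen, John K. Lai, David C. Parkes, and Ariel D. Procaccia.
Truth, justice, and cake cutting.
\emph{Games Econ. Behav.}, 77(1):284--297, 2013.

\bibitem[EPS22]{EPS}
Soroush Ebadian, Dominik Peters, and Nisarg Shah.
How to fairly allocate easy and difficult chores.
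In \emph{AAMAS}, pages 372--380, 2022.

\bibitem[Fuj80]{Fuj}
Satoru Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight
vector. \emph{Math. Oper. Res.}, 5(2):186--196, 1980.

\bibitem[FWVP23]{FWVP}
Rupert Freeman, Jens Witkowski, Jennifer Wortman Vaughan, and David M. Pennock.
An equivalence between fair division and wagering mechanisms.
\emph{Management Science}, 2023.

\bibitem[GMQ22]{GMQ}
Jugal Garg, Aniket Murhekar, and John Qin.
Fair and efficient allocations of chores under bivalued preferences.
In \emph{AAAI}, pages 5043--5050, 2022.

\bibitem[HSTZ11]{HSTZ}
Li Han, Chunzhi Su, Linpeng Tang, and Hongyang Zhang.
On strategy-proof allocation without payments or priors.
In \emph{WINE}, pages 182--193, 2011.

\bibitem[KS06]{KS}
Akshay-Kumar Katta and Jay Sethuraman.
A solution to the random assignment problem on the full preference domain.
\emph{J. Econ. Theory}, 131(1):231--250, 2006.

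\bibitem[KSSY26]{KSSY}
Yasushi Kawase, Warut Suksompong, Hanna Sumita, and Yu Yokoi.
Fractional assignment with $\ell_1$ preferences. arXiv:2609.18299, 2026.

\bibitem[KTK80]{KTK}
M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan.
The polynomial solvability of convex quadratic programming.
\emph{USSR Comput. Math. Math. Phys.}, 20(5):223--228, 1980.

\bibitem[LTW$^+$25]{LTW}
Bo Li, Biaoshuai Tao, Fangxiao Wang, Xiaowei Wu, Mingwei Yang, and Shengwei
Zhou. When is truthfully allocating chores no harder than goods?
arXiv:2505.01629, 2025.

\bibitem[LTWZ26]{LTWZ}
Zehan Lin, Biaoshuai Tao, Xiaowei Wu, and Yuhao Zhang.
Truthful-in-expectation MMS allocations for chores. arXiv:2609.35280, 2026.

\bibitem[SC25]{SC}
Ankang Sun and Bo Chen.
Randomized strategyproof mechanisms with best of both worlds fairness and
efficiency. \emph{Eur. J. Oper. Res.}, 324(3):941--952, 2025.

\end{thebibliography}
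\end{document}
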